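# A One-Lemma Proof of the Greedy Guarantee for Centrality-Aware Link Recommendations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommended link helps a user only if the user accepts it. Parotsidis, Pitoura and Tsaparas asked which $k$ candidate links at a node $u$ give the largest expected drop in the sum of the distances from $u$, in a graph where these distances are finite. They showed that the problem is NP-hard, that its objective is monotone and submodular, and that the greedy algorithm is a $(1-1/\mathrm e)$-approximation. We give a simpler, self-contained proof. A single shortest path yields an inequality about $r$ sets of links. The case $r=1$ is monotonicity, the case $r=2$ is submodularity, and the case $r=k$ gives the greedy guarantee. The proof of the guarantee computes no probabilities and does not use submodularity, and it allows arbitrary correlations between acceptances. For the original model of independent acceptances, we also give short proofs of NP-hardness and of the polynomial running time of the greedy algorithm.

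**Keywords:** Greedy Algorithms, Shortest Paths, Uncertain Graphs, Link Recommendations

## 1. INTRODUCTION

A social network can use link recommendations to bring a user closer to everyone else. The links that shorten distances the most, however, may be the least likely to be accepted. The Centrality-Aware Link Recommendations (CALR) problem of Parotsidis, Pitoura and Tsaparas [12] weighs the two effects by maximizing the *expected* reduction in the distances from the user.

Their main theorem [12, Corollary 4.4] is that the greedy algorithm obtains at least a $1-1/\mathrm e$ fraction of the optimal reduction. Their proof writes each expected distance as a sum of tail probabilities, and each tail probability as a product. From these formulas they derive monotonicity and then submodularity. Finally, they apply the theorem of Nemhauser, Wolsey and Fisher [11].

In this paper, we go directly from shortest paths to the progress of one greedy step. Take the current solution, and extend it in $k$ ways, once by each link of an optimal solution. For any destination, *one of these extensions does at least as well as the optimum, and the other $k-1$ do at least as well as the current solution.* The best extension therefore closes at least a $1/k$ fraction of the gap to the optimum, and the guarantee follows.

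Throughout, every node is assumed reachable from the user, so that the objective is defined. Our contributions are the following.

- We prove one inequality (Lemma 4.1) and obtain from it monotonicity, submodularity (Corollary 4.2), and the greedy ratio $1-(1-1/k)^k\ge 1-1/\mathrm e$ (Theorem 4.3). These proofs cite no other result and hold for every joint distribution of the acceptances.
- For independent acceptances in unweighted graphs, the setting of [12], we prove NP-hardness (Proposition 4.4) and implement the greedy algorithm within the time and space bounds of [12] (Proposition 5.1).

Section 2 compares the proof with earlier ones, and Section 3 defines the problem. Section 4 contains the proof, Section 5 treats the running time, and Section 6 concludes.

## 2. RELATED WORK

Meyerson and Tagiku [10] study the addition of deterministic edges to shorten distances, and [12] takes NP-hardness from their work. Crescenzi et al. [2] analyze the greedy addition of deterministic edges at one node through submodularity. The fact that a simple path from $u$ contains at most one candidate edge is Property 4.1 of [12]. It is also the only structural fact that we need. Our hardness proof adapts a reduction that Hoffmann et al. [6, Theorem 2] give for harmonic centrality.

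Standard tools already shorten the proof in [12]. The simplest earlier route that we know has five steps.

1. Fix all random outcomes in advance and average afterwards, as Kempe et al. [7] do for influence maximization.
2. Express the reduction at each node as a maximum over the chosen links. This gives the facility location objective of Cornuéjols et al. [1].
3. Verify that a maximum has diminishing returns. For expected maxima, see Mehta et al. [9, Appendix B] and Liu [8, Lemma F.1].
4. Add the optimal links to the current solution one at a time, telescope, and bound each term by diminishing returns [11].
5. Solve the resulting recurrence [1, 11].

We keep steps 1 and 5. Steps 2–4 are replaced by the observation that one shortest path survives in one of the extensions, which is no more than is needed to justify step 2 alone. There is no comparison of marginal gains at different sets, and no chain of intermediate solutions.

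The ingredients are classical. Charging each client to a single member of the optimum is the familiar argument for maximum coverage (see Hochbaum and Pathria [5]) and for greedy augmentation in facility location (see the account in [4, Appendix A]). The inequality of Lemma 4.1 holds for every monotone submodular function, by the telescoping of step 4. What we contribute is its direct proof for CALR, for all $r$ at once, which makes the whole analysis a single argument.

## 3. PROBLEM FORMULATION

Let $G=(V,E)$ be an unweighted graph, undirected or directed, in which every node is reachable from a node $u$. Let $C$ be a set of *candidate* edges that are incident to $u$ and absent from $G$. We write $d_H$ for distance in a graph $H$, and $S+e$ for $S\cup\{e\}$.

Let $A\subseteq C$ be the random set of candidates that $u$ would accept if they were recommended. In [12], each $e\in C$ belongs to $A$ independently with a given probability $p_e$. We call this the *independent model*. Unless that model is specified, $A$ may have any distribution.

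Recommending $S\subseteq C$ adds the edges of $S\cap A$ to $G$. The resulting distance to a node $v$, and the expected reduction, are

$$D_S(v)=d_{G\cup(S\cap A)}(u,v),\qquad R(S)=\mathbb E\sum_{v\in V}\bigl(d_G(u,v)-D_S(v)\bigr).$$

Clearly $R\ge 0$ and $R(\emptyset)=0$. In the independent model, $R$ is the function $R_u$ of [12].

**Problem 1 (CALR [12]).** *Given $G$, $u$, $C$, the distribution of $A$, and an integer $1\le k\le |C|$, find a $k$-element set $S\subseteq C$ with the largest value of $R(S)$.*

The algorithm *Greedy* starts from $S_0=\emptyset$. For $i=0,\dots,k-1$, it sets $S_{i+1}=S_i+e$, where $e\in C\setminus S_i$ maximizes $R(S_i+e)$. Ties are broken arbitrarily, and the output is $S_k$.

## 4. COMPLEXITY ANALYSIS

We first prove the inequality, and then read off its consequences.

### 4.1 An inequality for single source distances

**Lemma 4.1.** *Let $r\ge1$, and let $X_1,\dots,X_r\subseteq C$ be sets that each contain $S$ and whose union contains $T$. Then*

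$$\sum_{j=1}^r R(X_j)\;\ge\;R(T)+(r-1)R(S).$$

**Proof.** Fix $A$ and $v$, and take a shortest path from $u$ to $v$ in $G\cup(T\cap A)$. It never returns to $u$, so only its first edge can be a candidate. If it is, choose $j$ so that $X_j$ contains this edge, and otherwise choose any $j$. The path lies in $G\cup(X_j\cap A)$, so $D_{X_j}(v)\le D_T(v)$. Each of the other $r-1$ sets contains $S$, and so gives distance at most $D_S(v)$. Hence

$$\sum_{j=1}^r D_{X_j}(v)\le D_T(v)+(r-1)D_S(v).$$

Subtract both sides from $r\,d_G(u,v)$, sum over $v$, and take expectations. □

### 4.2 Approximation and hardness

**Corollary 4.2 (Monotonicity and submodularity).** *For all $S\subseteq Y\subseteq C$ and $e\in C$,*

$$R(Y)\ge R(S)\qquad\text{and}\qquad R(S+e)-R(S)\ge R(Y+e)-R(Y).$$

**Proof.** For the first inequality, apply Lemma 4.1 with $r=1$, $X_1=Y$ and $T=S$. For the second, take $r=2$, $X_1=S+e$, $X_2=Y$ and $T=Y+e$. □

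**Theorem 4.3 (Greedy guarantee).** *Let $T$ be an optimal solution of Problem 1, for any distribution of $A$. The output of Greedy satisfies*

$$R(S_k)\ge\bigl(1-(1-1/k)^k\bigr)R(T)\ge(1-1/\mathrm e)R(T).$$

**Proof.** Write $T=\{e_1,\dots,e_k\}$ and let $0\le i<k$. We have $R(S_{i+1})\ge R(S_i+e_j)$ for every $j$, by the greedy choice or, if $e_j\in S_i$, by monotonicity. Lemma 4.1 with $r=k$, $S=S_i$ and $X_j=S_i+e_j$ therefore gives

$$kR(S_{i+1})\ge R(T)+(k-1)R(S_i).$$

Equivalently, $R(T)-R(S_{i+1})\le(1-1/k)\bigl(R(T)-R(S_i)\bigr)$. The gap starts at $R(T)$, so after $k$ steps it is at most $(1-1/k)^kR(T)\le R(T)/\mathrm e$. □

This completes the proof of the main theorem of [12], together with its Lemmas 4.2 and 4.3.

**Remark.** The argument does not rely on submodularity even implicitly. Allow candidate edges anywhere in $G$, and let $R$ sum the expected reductions over any fixed set of node pairs at finite distance. Let $R^1$ be the same quantity when paths may use at most one candidate edge. Then $R$ is still monotone, and the proof of Lemma 4.1 holds with $R^1(T)$ in place of $R(T)$. The proof of Theorem 4.3 now shows that Greedy, run on $R$, achieves $R(S_k)\ge(1-1/\mathrm e)\max_{|T|=k}R^1(T)$. This benchmark can be smaller than the true optimum, but $R$ need not be submodular here. For example, take an undirected path $s,x,y,t$, a node $u$ adjacent only to $x$, and the single pair $(s,t)$. If the candidates $(u,s)$ and $(u,t)$ are always accepted, each has reduction $0$, while together they have reduction $1$.

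For hardness, we use the NP-completeness of Dominating Set [3]. Given an undirected graph $H$ with node set $W$ and an integer $1\le k\le|W|$, this problem asks for a $k$-element set $Z\subseteq W$ whose closed neighborhood $N_H[Z]$ equals $W$.

**Proposition 4.4 (Hardness).** *CALR is NP-hard in the independent model, even when every $p_e=1$.*

**Proof.** Form $G$ by adding a new path $u,a,b$ to $H$ and joining $b$ to all of $W$. The candidates are the edges $(u,w)$ for $w\in W$. Linking $u$ to a $k$-element set $Z$ brings the nodes of $Z$ from distance $3$ to $1$, brings the rest of $N_H[Z]$ from $3$ to $2$, and changes no other distance from $u$. The reduction is $k+|N_H[Z]|$, which reaches $k+|W|$ exactly when $Z$ is dominating. For the directed case, replace each edge of $G$ by two opposite arcs. □

## 5. ALGORITHMS

It remains to run Greedy efficiently, and only here do we need independence. Let $n=|V|$, $m=|E|$, and $\delta=\max_v d_G(u,v)$.

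**Proposition 5.1.** *In the independent model, Greedy can be executed exactly with $O\bigl(k|C|(m+n\min\{k,\delta\})\bigr)$ arithmetic operations, storing $O(n\min\{k,\delta\})$ numbers besides the input. For rational $p_e$, this takes polynomial time.*

**Proof.** Let $S$ be the current set. For each node $v$, we store the distribution of $D_S(v)$ as a list of values and probabilities. Initially the only value is $d_G(u,v)$.

For $e\in C\setminus S$, one breadth-first search gives $\ell(v)=d_{G\cup\{e\}}(u,v)$ for all $v$. If $e\notin A$, then $D_{S+e}(v)=D_S(v)$. If $e\in A$, then $D_{S+e}(v)=\min\{D_S(v),\ell(v)\}$, since a shortest path that uses $e$ uses no other candidate. The event $e\in A$ is independent of $D_S(v)$. Thus the list for $S+e$ is obtained by moving to $\ell(v)$ a $p_e$ fraction of the probability of each larger value. The new lists give $R(S+e)$.

Each update adds at most one value, and all values lie in $\{0,\dots,\delta\}$, so each list has at most $1+\min\{k,\delta\}$ entries. Trying or inserting a candidate therefore costs $O(m+n\min\{k,\delta\})$ operations, and this is done $O(k|C|)$ times. For rational inputs, all numbers have polynomially bounded magnitude, and the product of the denominators of the $p_e$ is a common denominator. Their bit lengths are therefore polynomial. □

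The same updates evaluate $R(S)$ in polynomial time for any given $S$. For comparison, the bounds in [12] are $O(k^2|C|(m+n)+k|C|n\Delta)$ time and $O(n\Delta)$ space, where $\Delta\ge\delta$ is the diameter of $G$.

## 6. CONCLUSIONS

Monotonicity, submodularity and the greedy guarantee for CALR all follow from one inequality, proved by following one shortest path. Independence of the acceptances is needed only to compute the objective. For the all-pairs objective proposed as future work in [12], the same argument compares Greedy with solutions restricted to one new link per path. It gives no ratio against the unrestricted all-pairs optimum.
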